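\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\defeq}{:=}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Risk}{\textup{Risk}}
\newcommand{\sure}{\textup{SURE}}
\newcommand{\edf}{\textup{edf}}
\newcommand{\hs}{\widehat{s}}
\newcommand{\Ropt}{R_\star}
\newcommand{\ropt}{r_\star}
\newcommand{\hop}{h_{\textup{op}}}
\newcommand{\ltwo}[1]{\|#1\|_2}
\newcommand{\lfro}[1]{\|#1\|_{\textup{Fr}}}
\newcommand{\opnorm}[1]{\|#1\|_{\textup{op}}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\ones}{\mathbf{1}}

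\begin{document}

\title{How much excess optimism does an oracle inequality require?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Choosing among $m$ linear smoothers by minimizing Stein's unbiased risk
  estimate (SURE) gives an oracle inequality, but the bias of the reported
  SURE can grow without bound with the signal. We ask how small this bias can
  be for an arbitrary selection rule that satisfies an oracle inequality with
  leading constant $1+\eta$. As $\eta \to 0$ and $m \to \infty$, the optimal
  worst-case excess degrees of freedom is $(\gamma + o(1))\eta^{-1}\log m$,
  where $\gamma = 1$ for orthogonal projections, $\gamma = 2$ for symmetric
  smoothers with spectrum in $[0,1]$, and $\gamma = 2 + h$ for smoothers with
  operator norm at most $h$. An explicit randomized rule attains these values,
  with a finite-sample bound that is free of the signal, the oracle risk, and
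  the dimension.
\end{abstract}

\section{Introduction and setting}

\citet{CauchoisAlDu21}, correcting and extending an analysis of
\citet{TibshiraniRo19}, bound the bias that Stein's unbiased risk estimate
(SURE) acquires when it is minimized over a family of linear smoothers, and
they deduce oracle inequalities from their bound. In this note we study the
converse: how much bias does an oracle inequality force? We observe
\begin{equation*}
  Y = \theta_0 + Z, \qquad Z \sim \normal(0, \sigma^2 I_n),
\end{equation*}
where $\sigma$ is known and $\theta_0 \in \R^n$ is not. The candidate
estimators are $H_s Y$ for matrices $\{H_s\}_{s \in S} \subset \R^{n \times n}$,
where $2 \le m \defeq |S| < \infty$. With $p_s \defeq \tr(H_s)$, their risks
and SURE criteria are
\begin{equation*}
  R(s) \defeq \ltwo{(I - H_s)\theta_0}^2 + \sigma^2 \lfro{H_s}^2
  \quad \mbox{and} \quad
  \sure(s) \defeq \ltwo{Y - H_s Y}^2 + 2\sigma^2 p_s,
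\end{equation*}
so that $\E[\sure(s)] = R(s) + n\sigma^2$. We write
$\Ropt \defeq \min_s R(s)$ for the oracle risk and
$\ropt \defeq \Ropt/\sigma^2$.

A \emph{selection rule} draws an index $\hs \in S$ from a probability vector
$w(Y)$, where $w$ is any measurable function; deterministic rules are a
special case. Its risk is $\Risk(\hs) \defeq \E[\ltwo{H_{\hs}Y - \theta_0}^2]$,
and its \emph{excess degrees of freedom} is
\begin{equation*}
  \edf(\hs) \defeq \E\left[\frac{1}{\sigma^2} Z^T H_{\hs} Y - p_{\hs}\right].
\end{equation*}
Expanding the square in $\sure(\hs)$ shows that, for every rule, the
\emph{excess optimism} of the reported criterion is
\begin{equation}
  \label{eqn:optimism}
  \Risk(\hs) + n\sigma^2 - \E[\sure(\hs)] = 2\sigma^2 \edf(\hs).
\end{equation}
We say that a rule satisfies an \emph{$(\eta, B)$-oracle inequality} if
\begin{equation}
  \label{eqn:oracle}
  \Risk(\hs) \le (1+\eta)\Ropt + B\sigma^2
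  \quad \mbox{for all } \theta_0 \in \R^n.
\end{equation}

\paragraph{The optimism of the minimizer and a question}
Let $\hs_{\min}$ minimize SURE. When $\opnorm{H_s} \le 1$ for all $s$,
\citet[Thm.~1]{CauchoisAlDu21} show that
\begin{equation}
  \label{eqn:cad}
  \edf(\hs_{\min}) \lesssim \sqrt{\ropt \log m} + \log m.
\end{equation}
By identity~\eqref{eqn:optimism}, the minimizer then satisfies an
$(\eta, C\eta^{-1}\log m)$-oracle inequality for every $\eta \in (0,1]$; see
also \citet[Prop.~3.1]{Bellec18}. The bound first stated for subset
regression~\cite[Sec.~4]{TibshiraniRo19} involved only the number and
dimensions of the models, whereas the corrected bound~\eqref{eqn:cad} depends
on the signal. For the minimizer, this dependence is real. Take $n = m$ and
the \emph{drop-one family}
\begin{equation}
  \label{eqn:drop-one}
  H_s = I - e_s e_s^T, \qquad s = 1, \ldots, m,
\end{equation}
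where the $e_s$ are the standard basis vectors. Then $\hs_{\min}$ minimizes
$Y_s^2$, and $\edf(\hs) = 1 - \E[Y_{\hs}Z_{\hs}]/\sigma^2$ for every rule. If
$\theta_0 = A\ones$ and $A \to \infty$, it follows that
$\edf(\hs_{\min}) \sim \mu_m \sqrt{\ropt} \to \infty$, where $\mu_m$ is the
expected maximum of $m$ independent standard normals.

We ask whether this is a defect of minimizing SURE or a price of competing
with the oracle. Among all rules satisfying inequality~\eqref{eqn:oracle}, how
small can $\sup_{\theta_0}|\edf(\hs)|$ be? We show that for each fixed $\eta$
the signal can be removed from the bound altogether, that what remains has
order $\eta^{-1}\log m$, and that no rule does better in the worst case. We
also find the exact constant in this tradeoff.

\paragraph{Earlier work}
It is well known that randomization reduces selection bias.
\citet{RussoZo20} bound the bias through the mutual information between the
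scores and the selected index. Their bound carries the noise scale of the
scores as a factor, and here that scale is unknown and unbounded.
\citet{BakshiGaGaPa26} calibrate an exponential mechanism to a given regret in
order to make conditional inferences on winners. \citet{Tian20} and
\citet{OliveiraLeTi21} add noise to $Y$ and replace SURE by a different error
estimate, which is unbiased for the perturbed procedure. Our bounds concern
$\sure(\hs)$ itself and do not limit such corrections.

Closest to our construction is the work of \citet{EpastoMaMiZa20}, who study
tradeoffs between the accuracy and the Lipschitz constant of a soft maximum
(see also~\cite{GoldbergFaSh26}). For a fixed scale, the selection
probabilities we use are their piecewise linear soft-max. Choosing at random
below a random threshold, and the harmonic sum that results, go back to
\citet{CalinescuKaRa05}, and letting the scale of the randomization vary with
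the point is familiar from Lipschitz extension~\cite{LeeNa05}. The new
ingredients in our upper bound are a data-driven scale that is both Lipschitz
and controlled by the oracle risk, and a sharp estimate of the resulting
divergence. Lower bounds on Lipschitz constants do not bound a signed quantity
such as $\edf$ from below, and we know of no earlier lower bound on $\edf$
that holds for every rule satisfying an oracle inequality.

\paragraph{Notation}
We write $a \lesssim b$ if $a \le Cb$ for a numerical constant $C$, and
$\opnorm{\cdot}$ and $\lfro{\cdot}$ for the operator and Frobenius norms. For
vectors $z_1, z_2, \ldots$, the running means are
$\bar z_k \defeq \frac{1}{k}\sum_{j \le k} z_j$. We use the standard facts that
$\mu_m^2 \gtrsim \log m$ and $\mu_m^2/(2\log m) \to 1$ as $m \to \infty$.

\section{Optimal bounds on the excess degrees of freedom}

Define the symmetric matrices
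\begin{equation*}
  G_s \defeq I - (I - H_s)^T(I - H_s) = H_s + H_s^T - H_s^T H_s,
\end{equation*}
so that $\sure(s) = \ltwo{Y}^2 - Y^T G_s Y + 2\sigma^2 p_s$. For symmetric
$H_s$, the matrix $G_s$ is Tukey's ``twicing'' of $H_s$~\cite{Tukey77}. Our
bounds depend on the smoothers through any number $\gamma \ge 1$ for which
\begin{equation}
  \label{eqn:gamma}
  \opnorm{I - H_s} \le \gamma
  \quad \mbox{and} \quad
  \lfro{G_s} \le \gamma \lfro{H_s}
  \quad \mbox{for all } s \in S.
\end{equation}
We may take $\gamma = 1$ for orthogonal projections, where $G_s = H_s$. We may
take $\gamma = 2$ for symmetric matrices with spectrum in $[0,1]$, where
$G_s = H_s(2I - H_s)$, and $\gamma = 2 + \hop$ whenever
$\opnorm{H_s} \le \hop$ for all $s$.

Our rule chooses at random among the smoothers whose SURE is within a
tolerance of the minimum. The tolerance should be at most about $\eta\Ropt$,
but we cannot read $\Ropt$ from the minimum, as all the criteria share the term
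$\ltwo{Z}^2$, whose fluctuations have order $\sigma^2\sqrt{n}$. We instead use
the radius of the set of competitive fits. For data $y \in \R^n$, let
\begin{equation*}
  \Delta_s(y) \defeq \sure(s) - \min_{t \in S}\sure(t)
  \quad \mbox{and} \quad
  F_s(y) \defeq \frac{1}{\sqrt 2}\left(H_s y, \frac{1}{\gamma} G_s y\right)
  \in \R^{2n}.
\end{equation*}
Define $\rho(y)$ to be the smallest $\rho \ge \sigma$ for which some center
$x \in \R^{2n}$ satisfies
\begin{equation}
  \label{eqn:rho}
  \ltwo{F_s(y) - x}\,\big(\ltwo{F_s(y) - x} - \rho\big) \le \Delta_s(y)
  \quad \mbox{for all } s \in S.
\end{equation}
Each constraint places $x$ in a closed ball of radius
$\frac12(\rho + \sqrt{\rho^2 + 4\Delta_s(y)})$. The minimum is therefore
attained, and one can compute it by bisection over convex feasibility problems.
Given $\eta \in (0,1]$, draw $T$ uniformly from $[0, \frac{2\eta}{1+\eta}]$,
independently of $Y$, and then draw
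\begin{equation}
  \label{eqn:rule}
  \hs_\eta \sim \textup{Uniform}\left\{s \in S : \Delta_s(Y) \le T\rho(Y)^2\right\}.
\end{equation}

\begin{theorem}
  \label{theorem:upper}
  Let condition~\eqref{eqn:gamma} hold and $\eta \in (0,1]$. Then for every
  $\theta_0 \in \R^n$,
  \begin{equation*}
    |\edf(\hs_\eta)| \le \gamma\left(\frac{1}{\eta} + 7\right)(\log m + 27),
  \end{equation*}
  and for a numerical constant $C_1$,
  \begin{equation*}
    \Risk(\hs_\eta) \le (1+\eta)\Ropt
    + C_1\left(\frac{\gamma}{\eta} + \gamma^2\right)\sigma^2\log m.
  \end{equation*}
\end{theorem}

The proof is in Section~\ref{sec:proof-upper}. Before giving it, we show that
the bound on $\edf$ is optimal, first for projections and then for wider
classes of smoothers.

\subsection{Lower bounds for subset regression}

For projections, the rule~\eqref{eqn:rule} satisfies an
$(\eta, C\eta^{-1}\log m)$-oracle inequality, as the minimizer does, while
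$|\edf(\hs_\eta)| \lesssim \eta^{-1}\log m$ however large the signal and the
models are. The drop-one family shows that this much optimism is necessary,
even with an arbitrary remainder in the oracle inequality.

\begin{theorem}
  \label{theorem:lower}
  Let $m \ge 2$ and $B < \infty$, and let $\hs$ be any selection rule for the
  family~\eqref{eqn:drop-one}.
  \begin{enumerate}
  \item[(a)] If $\hs$ satisfies an $(\eta, B)$-oracle inequality with
    $\eta \in (0,1]$, then
    \begin{equation*}
      \sup_{\theta_0} \edf(\hs)
      \ge \max\left\{\frac{\mu_m^2}{2\eta} - \sqrt{2}\mu_m - 1,\ \frac14\right\}
      \gtrsim \frac{\log m}{\eta}.
    \end{equation*}
  \item[(b)] If $\kappa > 0$ and
    $\Risk(\hs) \le \Ropt + \kappa\sigma\sqrt{\Ropt} + B\sigma^2$ for all
    $\theta_0$, then
    \begin{equation*}
      \sup_{\theta_0} \frac{\edf(\hs)}{\sqrt{\ropt}} \ge \frac{\mu_m^2}{2\kappa}.
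    \end{equation*}
  \end{enumerate}
\end{theorem}

We prove this in Section~\ref{sec:proof-lower}. Part~(a) matches
Theorem~\ref{theorem:upper} to within a numerical constant for all $m$ and
$\eta$. It also explains why $\eta$ must be chosen in advance: for this family,
a rule with bounded excess optimism cannot satisfy oracle inequalities with
leading constants arbitrarily close to one. Part~(b) interprets the corrected
bound~\eqref{eqn:cad}. That bound gives the minimizer the hypothesis of
part~(b) with $\kappa = C\sqrt{\log m}$, and \emph{every} rule with this risk
guarantee has $\edf(\hs) \gtrsim \sqrt{\ropt\log m}$ for some signal. Thus the
signal-dependent term in~\eqref{eqn:cad} is the price of satisfying the oracle
inequalities for all $\eta$ at once.

\subsection{Exact constants for more general smoothers}

Kernel ridge smoothers are symmetric with spectrum in $[0,1]$, so
Theorem~\ref{theorem:upper} applies with $\gamma = 2$ to any list of $m$ kernel
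and penalty pairs. For $k$-nearest-neighbor smoothers, suppose that for each
$k \le n$, no design point is among the $k$ nearest neighbors of more than $Nk$
points. Then $\opnorm{H_k}^2 \le N$ by~\cite[Sec.~2.2]{CauchoisAlDu21}, and
choosing $k$ by the rule~\eqref{eqn:rule} gives
$|\edf| \lesssim \sqrt{N}\eta^{-1}\log n$ for every regression function.

The factor $\gamma$ is not an artifact of the proof. For a class $\mathcal{H}$
of square matrices, define
\begin{equation*}
  V_{\mathcal{H}}(m, \eta, B) \defeq
  \sup_{\{H_s\}}\, \inf_{\hs}\, \sup_{\theta_0} |\edf(\hs)|.
\end{equation*}
Here the first supremum is over all $n$ and all families of at most $m$
matrices in $\mathcal{H} \cap \R^{n \times n}$, and the infimum is over rules
that satisfy an $(\eta, B)$-oracle inequality for that family.

\begin{theorem}
  \label{theorem:exact}
  Let $(\mathcal{H}, \gamma)$ be one of the following:
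  \begin{enumerate}
  \item[(i)] the orthogonal projections, with $\gamma = 1$;
  \item[(ii)] the symmetric matrices with spectrum in $[0,1]$, with
    $\gamma = 2$;
  \item[(iii)] the matrices with operator norm at most a fixed $\hop > 0$,
    with $\gamma = 2 + \hop$.
  \end{enumerate}
  Let $B = B(m,\eta)$ be finite and at least
  $C_1(\gamma/\eta + \gamma^2)\log m$. Then as $m \to \infty$ and $\eta \to 0$,
  at any relative rate,
  \begin{equation*}
    V_{\mathcal{H}}(m, \eta, B) = (\gamma + o(1))\frac{\log m}{\eta}.
  \end{equation*}
\end{theorem}

The proof is in Section~\ref{sec:proof-exact}. Finally, one might worry that a
randomized rule obtains its small bias by averaging large errors of both signs.
The next result, which we prove in Section~\ref{sec:proof-mse}, rules this out
when the oracle risk is large.

\begin{proposition}
  \label{proposition:mse}
  Under the conditions of Theorem~\ref{theorem:upper},
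  \begin{equation*}
    \E\left[\left(\ltwo{H_{\hs_\eta}Y - \theta_0}^2 + \ltwo{Z}^2
      - \sure(\hs_\eta)\right)^2\right]
    \lesssim \sigma^2\Ropt + \frac{\sigma^4\gamma^6\log^4 m}{\eta^2}.
  \end{equation*}
\end{proposition}

\noindent
For a fixed projection $H_s$, the corresponding mean square lies between
$4\sigma^2R(s)$ and $8\sigma^2R(s)$. For the minimizer in the example
following~\eqref{eqn:drop-one}, it is at least
$(4 + o(1))\mu_m^2\sigma^2\Ropt$, which is larger by a factor of order $\log m$.

\subsection{Proof of Theorem~\ref{theorem:upper}}
\label{sec:proof-upper}

By rescaling, we take $\sigma = 1$ in all proofs. We use Stein's identity to
write $\edf(\hs_\eta)$ as the expectation of a divergence, and we then bound
this divergence at almost every $y \in \R^n$, so that the signal plays no role.
Condition~\eqref{eqn:gamma} gives $\opnorm{H_s} \le 2\gamma$ and
$(1-\gamma^2)I \preceq G_s \preceq I$, and hence
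\begin{equation}
  \label{eqn:norms}
  \opnorm{G_s} \le \gamma^2, \qquad
  \opnorm{G_s - G_t} \le \gamma^2, \qquad
  \ltwo{F_s(y) - F_s(y')} \le 2\gamma\ltwo{y - y'}.
\end{equation}

We require three lemmas. The first two show that the scale $\rho$ varies slowly
and is not too large, and the third supplies the sharp constant.

\begin{lemma}
  \label{lemma:lipschitz}
  The function $\rho$ is $13\gamma$-Lipschitz on $\R^n$.
\end{lemma}

\begin{lemma}
  \label{lemma:size}
  For each $\theta_0$, there is a random variable $\Xi \ge 1$ such that
  $\rho(Y) \le \sqrt{\Ropt} + 3\Xi$ and $\E[\Xi^2] \lesssim \gamma^2\log m$.
\end{lemma}

\begin{lemma}
  \label{lemma:harmonic}
  Let $u_k, v_k \in \R^n$ satisfy $\ltwo{u_k}^2 + \ltwo{v_k}^2 \le 2a^2$ for
  $k = 1, \ldots, K$. Then
  \begin{equation*}
    \bigg|\sum_{k=2}^K \ip{v_k - v_1}{\bar u_k - \bar u_{k-1}}\bigg|
    \le a^2(\log K + 8).
  \end{equation*}
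\end{lemma}

\noindent
Their proofs appear in Sections~\ref{sec:proof-lipschitz}--\ref{sec:proof-harmonic}.

We begin with the selection probabilities. Let $b = \frac{2\eta}{1+\eta} \le 1$
and $t_s(y) = \min\{\Delta_s(y)/\rho(y)^2, b\}$. When $T < b$, the index $s$
belongs to the set in~\eqref{eqn:rule} if and only if $t_s \le T$. At a given
$y$, label $S$ as $\{1, \ldots, m\}$ so that $0 = t_1 \le \cdots \le t_m$, set
$t_{m+1} = b$, and let $U_k$ be the uniform distribution on $\{1, \ldots, k\}$.
Then
\begin{equation}
  \label{eqn:weights}
  w(y) = \frac{1}{b}\sum_{k=1}^m (t_{k+1} - t_k)U_k
  = U_m - \frac{1}{b}\sum_{k=2}^m t_k(U_k - U_{k-1}).
\end{equation}
The vector $w$ is a Lipschitz function of $(t_s)_{s \in S}$, because two vectors
$t, t'$ give the same eligible set unless $T$ falls between $t_s$ and $t_s'$ for
some $s$. By Lemma~\ref{lemma:lipschitz} and the bound $\rho \ge 1$, each $w_s$
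is thus locally Lipschitz in $y$, with a gradient of polynomial growth. Stein's
identity~\cite{Stein81} states that $\E[Z^T g(Y)] = \E[\operatorname{div} g(Y)]$
for locally Lipschitz $g : \R^n \to \R^n$ whose derivative has polynomial
growth. Taking $g(y) = w_s(y)H_s y$ and summing over $s$ gives
\begin{equation*}
  \edf(\hs_\eta) = \E[D(Y)],
  \qquad
  D(y) \defeq \sum_{s \in S}\ip{\nabla w_s(y)}{H_s y}.
\end{equation*}

Partition $\R^n$ into finitely many measurable sets according to the labeling
above and the number $K$ of indices with $t_s < b$. On each of these sets, the
index $1$ minimizes SURE. Two locally Lipschitz functions have equal gradients
at almost every point of the set on which they agree. Therefore, almost
everywhere on each set, $\nabla t_k = 0$ for $k > K$ and
\begin{equation}
  \label{eqn:grad-t}
  \nabla t_k = -\frac{2}{\rho^2}(G_k - G_1)y - \frac{2t_k}{\rho}\nabla\rho
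  \quad \mbox{for } k \le K.
\end{equation}
For the same reason we may differentiate formula~\eqref{eqn:weights}, so that
for any vectors $z_s \in \R^n$,
\begin{equation}
  \label{eqn:grad-w}
  \sum_{s \in S}\ip{\nabla w_s}{z_s}
  = -\frac{1}{b}\sum_{k=2}^K \ip{\nabla t_k}{\bar z_k - \bar z_{k-1}}.
\end{equation}

Fix such a point $y$, let $x$ be a center satisfying~\eqref{eqn:rho} with
$\rho = \rho(y)$, and write $(u_k, v_k) = \sqrt{2}(F_k(y) - x)$. For $k \le K$
we have $\Delta_k(y) \le b\rho^2$, so that the constraint~\eqref{eqn:rho} forces
\begin{equation}
  \label{eqn:radius}
  \ltwo{F_k(y) - x} \le a \defeq (1+b)\rho,
  \quad \mbox{that is,} \quad
  \ltwo{u_k}^2 + \ltwo{v_k}^2 \le 2a^2.
\end{equation}
The difference $H_k y - u_k$ does not depend on $k$, and
$(G_k - G_1)y = \gamma(v_k - v_1)$. Equations~\eqref{eqn:grad-t}
and~\eqref{eqn:grad-w} then yield
\begin{equation*}
  D(y) = \frac{2\gamma}{b\rho^2}\sum_{k=2}^K \ip{v_k - v_1}{\bar u_k - \bar u_{k-1}}
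  + \frac{2}{b\rho}\Big\langle \nabla\rho,
  \sum_{k=2}^K t_k(\bar u_k - \bar u_{k-1})\Big\rangle.
\end{equation*}
Lemma~\ref{lemma:harmonic} bounds the first sum. For the second, summation by
parts gives
\begin{equation*}
  \bigg\|\sum_{k=2}^K t_k(\bar u_k - \bar u_{k-1})\bigg\|_2
  = \bigg\|\sum_{k=2}^K (t_k - t_{k-1})(\bar u_K - \bar u_{k-1})\bigg\|_2
  \le 2\sqrt{2}\,ab.
\end{equation*}
As $\ltwo{\nabla\rho} \le 13\gamma$ and $a \le 2\rho$, we obtain
\begin{equation*}
  |D(y)| \le \frac{2\gamma(1+b)^2}{b}(\log m + 8) + 148\gamma.
\end{equation*}
For $\eta \le 1$ we have
$\frac{2(1+b)^2}{b} = \frac{(1+3\eta)^2}{\eta(1+\eta)} \le \frac1\eta + 7$ and
$148 \le 19(\frac1\eta + 7)$, which proves the first claim.

For the second claim, the definition~\eqref{eqn:rule} and Lemma~\ref{lemma:size}
imply
\begin{equation*}
  \E[\Delta_{\hs_\eta}(Y) \mid Y] \le \frac{\eta}{1+\eta}\rho(Y)^2
  \le \frac{\eta}{1+\eta}\left((1+\eta)\Ropt + 9\Big(1 + \frac1\eta\Big)\Xi^2\right)
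  = \eta\Ropt + 9\Xi^2.
\end{equation*}
Because $\E[\min_s \sure(s)] \le \Ropt + n$, identity~\eqref{eqn:optimism} gives
\begin{equation*}
  \Risk(\hs_\eta) \le (1+\eta)\Ropt + 9\E[\Xi^2] + 2\,\edf(\hs_\eta),
\end{equation*}
and the first claim and Lemma~\ref{lemma:size} complete the proof.

\subsection{Proof of Theorem~\ref{theorem:lower}}
\label{sec:proof-lower}

We average over the prior $\theta_0 = A\ones + \tau W$, where
$W \sim \normal(0, I_m)$, $A \ge 0$, and $\tau > 0$. Expectations in this proof
include the prior. Let $\bar D$ and $\bar R$ be the prior means of $\edf(\hs)$
and $\Risk(\hs)$, and abbreviate $\mu = \mu_m$ and $v = 1 + \tau^2$. The
centered data $X = Y - A\ones$ satisfy $X \sim \normal(0, vI_m)$ and
$\E[Z \mid Y, \hs] = X/v$. For the family~\eqref{eqn:drop-one},
\begin{equation*}
  Z^T H_s Y - p_s = Z^T Y - (m-1) - Y_s Z_s
  \quad \mbox{and} \quad
  \ltwo{H_s Y - \theta_0}^2 = \ltwo{Z}^2 + Y_s^2 - 2Y_s Z_s.
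\end{equation*}
Taking expectations at $s = \hs$ gives
\begin{equation}
  \label{eqn:two-identities}
  1 - \bar D = \E[Y_{\hs}Z_{\hs}] = \frac{1}{v}\E[Y_{\hs}X_{\hs}]
  \quad \mbox{and} \quad
  \bar R = m + \E[Y_{\hs}^2] - 2(1 - \bar D).
\end{equation}
As $2Y_sX_s = Y_s^2 - A^2 + X_s^2$, we arrive at an identity valid for every
rule:
\begin{equation}
  \label{eqn:key-identity}
  2\tau^2(1 - \bar D) = \bar R - m - A^2 + \E[X_{\hs}^2].
\end{equation}

The variables $M_\pm = \max_s(\pm W_s)$ have mean $\mu$ and, by the Gaussian
Poincar\'e inequality, variance at most $1$. Since
$\max_s|W_s| \le \mu + \sqrt{(M_+ - \mu)^2 + (M_- - \mu)^2}$, we have
$\E[\max_s W_s^2] \le (\mu + \sqrt2)^2$, and so
$\E[X_{\hs}^2] \le v(\mu + \sqrt2)^2$. Moreover,
$\Ropt = m - 1 + \min_s \theta_{0,s}^2 \le m - 1 + (A - \tau M_-)^2$, whence
\begin{equation}
  \label{eqn:prior-oracle}
  \E[\Ropt] \le m + (A - \tau\mu)^2 + \tau^2.
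\end{equation}
Substituting these bounds into identity~\eqref{eqn:key-identity} yields
\begin{equation}
  \label{eqn:tradeoff}
  \bar D \ge \frac{A\mu}{\tau} - \frac{\bar R - \E[\Ropt]}{2\tau^2}
  - \frac{\mu^2 - 1}{2} - \frac{v}{2\tau^2}(\mu + \sqrt2)^2.
\end{equation}

For part~(a), we have $\bar R - \E[\Ropt] \le \eta\E[\Ropt] + B$. Take
$A = \tau\mu(1 + 1/\eta)$ and let $\tau \to \infty$.
Inequalities~\eqref{eqn:prior-oracle} and~\eqref{eqn:tradeoff} give
\begin{align*}
  \sup_{\theta_0}\edf(\hs)
  & \ge \mu^2\Big(1 + \frac1\eta\Big)
  - \frac{\eta}{2}\Big(\frac{\mu^2}{\eta^2} + 1\Big)
  - \frac{\mu^2 - 1}{2} - \frac{(\mu + \sqrt2)^2}{2} \\
  & = \frac{\mu^2}{2\eta} - \sqrt2\mu - \frac{1+\eta}{2}.
\end{align*}
If instead $A = 0$, then $X = Y$, and the
identities~\eqref{eqn:two-identities} give
$\bar R = m + (\tau^2 - 1)(1 - \bar D)$. In this case
$\E[\Ropt] \le m + \tau^2\E[\min\{W_1^2, W_2^2\}] = m + \tau^2(1 - \frac2\pi)$.
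Letting $\tau \to \infty$ in $\bar R \le 2\E[\Ropt] + B$ shows that
$\sup_{\theta_0}\edf(\hs) \ge \frac4\pi - 1 > \frac14$. With
$z = \mu^2/\eta \ge \mu^2$, the larger of our two bounds is at least
$\max\{z/2 - \sqrt{2z} - 1, \frac14\} \gtrsim z \gtrsim \eta^{-1}\log m$.

For part~(b), fix $\tau = \kappa/\mu$ and let $A \to \infty$.
Inequality~\eqref{eqn:prior-oracle} gives $\E[\sqrt{\Ropt}] \le A + O(1)$, so
that $\bar R - \E[\Ropt] \le \kappa A + O(1)$. Then
inequality~\eqref{eqn:tradeoff} gives
$\bar D \ge \frac{\mu^2}{2\kappa}A - O(1)$. If $\edf(\hs) \le c\sqrt{\Ropt}$
for some $c \ge 0$ and all $\theta_0$, then also $\bar D \le cA + O(1)$, and
therefore $c \ge \frac{\mu^2}{2\kappa}$.

\subsection{Proof of Theorem~\ref{theorem:exact}}
\label{sec:proof-exact}

Theorem~\ref{theorem:upper} gives the upper bound. For the lower bound, fix a
nonzero $a \le 1$ and set $c = 2 - a$. We show that if $\mathcal{H}$ contains
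$aP$ for every coordinate projection $P$, then
\begin{equation}
  \label{eqn:liminf}
  \liminf \frac{\eta V_{\mathcal{H}}(m, \eta, B)}{\log m} \ge c.
\end{equation}
The three cases follow on taking $a = 1$, $a \downarrow 0$, and $a = -\hop$.

Fix an integer $q \ge 2$ and $M > 0$, and let
$k = \lfloor \log m/\log q\rfloor$. For an integer $d$ to be chosen, take
$n = kqd$ and divide the coordinates into blocks of size $d$, indexed by pairs
$(j,i)$ with $j \le k$ and $i \le q$. For $s \in S = \{1, \ldots, q\}^k$, let
$H_s$ multiply the blocks $(j, s_j)$, $j \le k$, by $a$ and set the others to
zero. This family has $q^k \le m$ members.

Let $W_{ji}$ be independent standard normals conditioned to lie in $[-M, M]$.
Write $\epsilon_M$ for the value of their density at $\pm M$, and let
$\bar\mu = \E[\max_{i \le q}W_{1i}] > 0$. Define
\begin{equation*}
  \tau = \frac{2\eta|a|}{c\bar\mu}
  \quad \mbox{and} \quad
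  v_{ji} = \exp\big(\tau(M + \sgn(a)W_{ji})\big) \ge 1.
\end{equation*}
Our prior draws the blocks of $\theta_0$ independently given $W$, with block
$(j,i)$ distributed as $\normal(0, (v_{ji} - 1)I_d)$. Let $\hs$ satisfy an
$(\eta, B)$-oracle inequality, and let $\bar D$ be the prior mean of
$\edf(\hs)$. Below, the constants in $O(\cdot)$ depend only on $(a, q, M)$.

We first bound $\bar D$ in terms of the selected values of $W$. Given $W$, the
blocks $Y_{ji}$ are independent $\normal(0, v_{ji}I_d)$ vectors, and
$\E[Z_{ji} \mid W, Y, \hs] = Y_{ji}/v_{ji}$. Hence
\begin{equation*}
  \bar D = a\sum_{j,i}\E\left[\Big(\frac{\ltwo{Y_{ji}}^2}{v_{ji}} - d\Big)
    1\{\hs_j = i\}\right].
\end{equation*}
The derivative in $W_{ji}$ of the log density of $Y$ given $W$ is
$\frac12\tau\sgn(a)(\ltwo{Y_{ji}}^2/v_{ji} - d)$. The functions
$\pi_{ji}(W) = \P(\hs_j = i \mid W)$ are smooth and take values in $[0,1]$, so
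integration by parts on $[-M, M]$ gives
\begin{equation}
  \label{eqn:edf-by-parts}
  \bar D = \frac{2|a|}{\tau}\sum_{j,i}
  \E\left[\frac{\partial\pi_{ji}}{\partial W_{ji}}\right]
  \ge \frac{c\bar\mu}{\eta}\sum_{j,i}\big(\E[W_{ji}\pi_{ji}] - \epsilon_M\big)
  = \frac{c\bar\mu}{\eta}\bigg(\sum_{j}\E[W_{j,\hs_j}] - kq\epsilon_M\bigg).
\end{equation}

We next show that the oracle inequality makes the last sum large. Given $W$,
both $d^{-1}\ltwo{H_sY - \theta_0}^2$ and $d^{-1}R(s)$ are averages of $d$
i.i.d.\ variables whose variances are bounded uniformly in $W$ and $d$, and both
have mean
\begin{equation*}
  \ell_s(W) = ka^2 + \sum_{j,i}(v_{ji} - 1) - ac\sum_j (v_{j,s_j} - 1).
\end{equation*}
As $S$ is finite, the largest of their deviations from $\ell_s(W)$ tends to zero
in $L^1$ as $d \to \infty$. Divide inequality~\eqref{eqn:oracle} by $d$ and
average it over the prior. For $d$ large enough, depending on
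$(a, q, M, m, \eta, B)$ but not on the rule, we obtain
\begin{equation}
  \label{eqn:limit-oracle}
  \E\Big[\ell_{\hs}(W) - \min_s \ell_s(W)\Big]
  \le \eta\,\E\Big[\min_s \ell_s(W)\Big] + \eta^2.
\end{equation}
Now $v_{ji} - 1 = \tau(M + \sgn(a)W_{ji}) + O(\eta^2)$ and
$|a|c\tau = 2\eta a^2/\bar\mu$. Thus $\ell_s(W) = ka^2 + O(k\eta)$, and for a
function $\ell(W)$ that does not depend on $s$,
\begin{equation*}
  \ell_s(W) = \ell(W) - \frac{2\eta a^2}{\bar\mu}\sum_j W_{j,s_j} + O(k\eta^2).
\end{equation*}
Inequality~\eqref{eqn:limit-oracle} therefore implies
\begin{equation*}
  \frac{2\eta a^2}{\bar\mu}\bigg(k\bar\mu - \sum_j \E[W_{j,\hs_j}]\bigg)
  \le k\eta a^2 + O(k\eta^2),
  \quad \mbox{or} \quad
  \sum_j \E[W_{j,\hs_j}] \ge k\Big(\frac{\bar\mu}{2} - O(\eta)\Big).
\end{equation*}
Combining this with the bound~\eqref{eqn:edf-by-parts}, we find that the limit
inferior in~\eqref{eqn:liminf} is at least
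$c\bar\mu(\bar\mu/2 - q\epsilon_M)/\log q$. As $M \to \infty$ this tends to
$c\mu_q^2/(2\log q)$, and letting $q \to \infty$ proves the
claim~\eqref{eqn:liminf}.

\subsection{Proof of Lemma~\ref{lemma:lipschitz}}
\label{sec:proof-lipschitz}

Fix $y, y' \in \R^n$, and let $\epsilon = \ltwo{y' - y}$, $\rho = \rho(y)$, and
$\rho' = \rho + 13\gamma\epsilon$. Let $x$ satisfy the
constraints~\eqref{eqn:rho} at $(y, \rho)$. By symmetry, it suffices to show
that $x$ also satisfies them at $(y', \rho')$.

Fix $s$, and set $a = \ltwo{F_s(y) - x}$ and $a' = \ltwo{F_s(y') - x}$, so that
$|a' - a| \le 2\gamma\epsilon$ by~\eqref{eqn:norms}. The constraint is trivial
if $a' \le \rho'$, so assume that $a' > \rho'$. Then $\rho < a'$,
$13\gamma\epsilon < a'$, and $a \le 2a'$. Let $t$ minimize SURE at $y$. Its
constraint gives $\ltwo{F_t(y) - x} \le \rho$, and so
\begin{equation*}
  \ltwo{(G_s - G_t)y} \le \sqrt2\gamma\ltwo{F_s(y) - F_t(y)} \le 3\sqrt2\gamma a'.
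\end{equation*}
Comparing the criteria of $s$ and $t$ at $y'$ and using~\eqref{eqn:norms},
\begin{align*}
  \Delta_s(y')
  & \ge \Delta_s(y) - 2(y'-y)^T(G_s - G_t)y - (y'-y)^T(G_s - G_t)(y'-y) \\
  & \ge \Delta_s(y) - 6\sqrt2\gamma\epsilon a' - \gamma^2\epsilon^2
  \ge \Delta_s(y) - 9\gamma\epsilon a'.
\end{align*}
On the other hand, $a'(a' - \rho) - a(a - \rho) = (a' - a)(a' + a - \rho)$ is
nonpositive if $a' \le a$ and is at most $4\gamma\epsilon a'$ otherwise. Hence
\begin{equation*}
  a'(a' - \rho') \le a(a - \rho) + 4\gamma\epsilon a' - 13\gamma\epsilon a'
  \le \Delta_s(y) - 9\gamma\epsilon a' \le \Delta_s(y').
\end{equation*}

\subsection{Proof of Lemma~\ref{lemma:size}}
\label{sec:proof-size}

We use two standard inequalities for $Z \sim \normal(0, I_n)$, valid for all
$u > 0$, all $L$-Lipschitz functions $f$, and all $J \in \R^{n \times n}$
(see~\cite[Thm.~5.6 and Ex.~2.12]{BoucheronLuMa13}
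and~\cite[Lemma~3.1]{Bellec18}):
\begin{equation}
  \label{eqn:gaussian-tails}
  \begin{split}
    \P\big(f(Z) - \E[f(Z)] > L\sqrt{2u}\big) & \le e^{-u}, \\
    \P\big(Z^TJZ - \tr(J) > 2\lfro{J}\sqrt{u} + 2\opnorm{J}u\big) & \le e^{-u}.
  \end{split}
\end{equation}
Let $x_0 = (\theta_0, \theta_0/\gamma)/\sqrt2$, and define $\Xi$ to be the
smallest $\xi \ge 1$ such that for all $s \in S$,
\begin{equation}
  \label{eqn:xi}
  \ltwo{F_s(Y) - x_0} \le \sqrt{R(s)} + \xi
  \quad \mbox{and} \quad
  \big|\sure(s) - \ltwo{Z}^2 - R(s)\big| \le \xi\sqrt{R(s)} + \xi^2.
\end{equation}
Condition~\eqref{eqn:gamma} implies
\begin{equation*}
  \E[\ltwo{G_sY - \theta_0}^2] = \ltwo{(I - G_s)\theta_0}^2 + \lfro{G_s}^2
  \le \gamma^2R(s),
\end{equation*}
so that $\E[\ltwo{F_s(Y) - x_0}^2] \le R(s)$. As
$\tr(G_s) = 2p_s - \lfro{H_s}^2$, we also have
\begin{equation*}
  \sure(s) - \ltwo{Z}^2 - R(s)
  = 2Z^T(I - G_s)\theta_0 - \big(Z^TG_sZ - \tr(G_s)\big).
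\end{equation*}
By~\eqref{eqn:norms} and~\eqref{eqn:gaussian-tails}, with probability at least
$1 - 5e^{-u}$ the left sides in~\eqref{eqn:xi} are at most
$\sqrt{R(s)} + 2\gamma\sqrt{2u}$ and
$(2 + 2\sqrt2)\gamma\sqrt{R(s)u} + 2\gamma^2u$, respectively. A union bound
gives $\P(\Xi > 5\gamma\sqrt{u}) \le 5me^{-u}$ for $u \ge 1$, and hence
$\E[\Xi^2] \lesssim \gamma^2\log m$.

It remains to check that $x_0$ satisfies the constraints~\eqref{eqn:rho} with
$\rho = \sqrt{\Ropt} + 3\Xi$. Fix $s$, and write $\alpha = \sqrt{R(s)}$,
$\beta = \sqrt{\Ropt}$, and $a = \ltwo{F_s(Y) - x_0} \le \alpha + \Xi$.
Comparing $s$ with an index of risk $\Ropt$ by means of~\eqref{eqn:xi} gives
\begin{equation}
  \label{eqn:gap-lower}
  \Delta_s(Y) \ge (\alpha + \beta)(\alpha - \beta - \Xi) - 2\Xi^2.
\end{equation}
If $a \le \beta + 3\Xi$, there is nothing to prove. Otherwise
$\alpha - \beta > 2\Xi$, and
\begin{equation*}
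  a(a - \beta - 3\Xi) \le (\alpha + \Xi)(\alpha - \beta - 2\Xi)
  \le \alpha(\alpha - \beta - \Xi) - 2\Xi^2 \le \Delta_s(Y).
\end{equation*}

\subsection{Proof of Lemma~\ref{lemma:harmonic}}
\label{sec:proof-harmonic}

Let $d_k = u_k - \bar u_{k-1}$, so that $\bar u_k - \bar u_{k-1} = d_k/k$ and
$\ltwo{d_k}^2 \le 8a^2$. The identity
\begin{equation*}
  \ltwo{\bar u_k}^2 = \Big(1 - \frac1k\Big)\ltwo{\bar u_{k-1}}^2
  + \frac1k\ltwo{u_k}^2 - \frac1k\Big(1 - \frac1k\Big)\ltwo{d_k}^2
\end{equation*}
implies
\begin{equation*}
  \sum_{k=2}^K\frac{\ltwo{d_k}^2}{k}
  \le \sum_{k=2}^K\left(\frac{\ltwo{u_k}^2}{k} + \ltwo{\bar u_{k-1}}^2
  - \ltwo{\bar u_k}^2 + \frac{8a^2}{k^2}\right)
  \le \sum_{k=2}^K\frac{\ltwo{u_k}^2}{k} + 8a^2,
\end{equation*}
where we used $\ltwo{u_1}^2 \le 2a^2$ and $\sum_{k \ge 2}k^{-2} \le \frac34$.
Consequently,
\begin{equation*}
  \bigg|\sum_{k=2}^K\frac{\ip{v_k}{d_k}}{k}\bigg|
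  \le \sum_{k=2}^K\frac{\ltwo{v_k}^2 + \ltwo{d_k}^2}{2k}
  \le \sum_{k=2}^K\frac{\ltwo{v_k}^2 + \ltwo{u_k}^2}{2k} + 4a^2
  \le a^2(\log K + 4).
\end{equation*}
The terms involving $v_1$ telescope to $\ip{v_1}{\bar u_K - u_1}$, which is at
most $4a^2$ in absolute value.

\subsection{Proof of Proposition~\ref{proposition:mse}}
\label{sec:proof-mse}

Write $\hs = \hs_\eta$, $f_s = H_sY - \theta_0$, and $\delta_s = Z^Tf_s - p_s$.
The quantity to be bounded is $4\E[\delta_{\hs}^2]$. Since
$\nabla\delta_s = f_s + H_s^TZ$, Stein's identity applied to $w_s\delta_sf_s$
gives
\begin{equation}
  \label{eqn:second-moment}
  \E[\delta_{\hs}^2] = \E\big[\ip{f_{\hs} + H_{\hs}^TZ}{f_{\hs}}\big]
  + \E\bigg[\sum_{s \in S}\ip{\nabla w_s}{\delta_sf_s}\bigg].
\end{equation}

Redefine $\Xi$ to be the smallest $\xi \ge 1$ for which, in addition
to~\eqref{eqn:xi}, all $s, t \in S$ satisfy
\begin{equation*}
  \ltwo{H_s^TZ} \le \sqrt{R(s)} + \xi, \qquad
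  |\delta_s| \le \xi\sqrt{R(s)} + \xi^2, \qquad
  |\delta_s - \delta_t| \le \xi\ltwo{f_s - f_t} + \xi^2.
\end{equation*}
We claim that for $u \ge 1$, each of these holds with $\xi = C\gamma\sqrt{u}$
except with probability $Ce^{-u}$. For the first two this is immediate
from~\eqref{eqn:gaussian-tails}. For the third, let $J = H_s - H_t$, so that
$\opnorm{J} \le 2\gamma$ and $f_s - f_t = JY$, and let
$\omega^2 = \E[\ltwo{JY}^2] = \ltwo{J\theta_0}^2 + \lfro{J}^2$. The Gaussian
Poincar\'e inequality gives $\omega \le \E[\ltwo{JY}] + 2\gamma$. Then
by~\eqref{eqn:gaussian-tails}, with probability at least $1 - 5e^{-u}$,
\begin{equation*}
  |\delta_s - \delta_t| = |Z^TJ\theta_0 + Z^TJZ - \tr(J)|
  \lesssim \omega\sqrt{u} + \gamma u
  \quad \mbox{and} \quad
  \omega \le \ltwo{JY} + 2\gamma(1 + \sqrt{2u}).
\end{equation*}
This proves the claim, and a union bound yields
$\E[\Xi^4] \lesssim \gamma^4\log^2 m$.

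Let $\Gamma = \sqrt{\Ropt} + \Xi$, and use the labeling of
Section~\ref{sec:proof-upper}, in which $\hs \le K$ almost surely. For
$k \le K$ we have $\Delta_k(Y) \le \rho^2 \le 9\Gamma^2$, so
inequality~\eqref{eqn:gap-lower} gives $\sqrt{R(k)} \lesssim \Gamma$. Hence
$\ltwo{f_k} + \ltwo{H_k^TZ} \lesssim \Gamma$ and
$|\delta_k| \lesssim \Xi\Gamma$, and the first term
in~\eqref{eqn:second-moment} is at most $C\E[\Gamma^2]$.

For $j, k \le K$, the bound~\eqref{eqn:radius} gives
$\ltwo{f_j - f_k} \lesssim \rho$. As $\rho \ge 1$ and $\Xi \ge 1$, the vectors
$z_k = \delta_kf_k$ satisfy
\begin{equation*}
  \ltwo{z_j - z_k}
  \le |\delta_j - \delta_k|\,\ltwo{f_j} + |\delta_k|\,\ltwo{f_j - f_k}
  \lesssim \Xi^2\Gamma\rho,
\end{equation*}
and so $\ltwo{\bar z_k - \bar z_{k-1}} \lesssim \Xi^2\Gamma\rho/k$.
By~\eqref{eqn:grad-t}, \eqref{eqn:radius}, and Lemma~\ref{lemma:lipschitz}, we
have $\ltwo{\nabla t_k} \lesssim \gamma/\rho$. Formula~\eqref{eqn:grad-w} and
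the bound $b \ge \eta$ now control the second term
in~\eqref{eqn:second-moment}, and we conclude that
\begin{equation*}
  \E[\delta_{\hs}^2]
  \lesssim \E[\Gamma^2] + \frac{\gamma\log m}{\eta}\E[\Xi^2\Gamma]
  \lesssim \E[\Gamma^2] + \frac{\gamma^2\log^2 m}{\eta^2}\E[\Xi^4]
  \lesssim \Ropt + \frac{\gamma^6\log^4 m}{\eta^2}.
\end{equation*}

\begin{thebibliography}{14}

\bibitem[Bakshi et~al.(2026)]{BakshiGaGaPa26}
S.~Bakshi, L.~Gao, Z.~Gao, and S.~Panigrahi.
\newblock Flexible inference for winners with conditional validity.
\newblock \emph{arXiv:2607.18545}, 2026.

\bibitem[Bellec(2018)]{Bellec18}
P.~C. Bellec.
\newblock Optimal bounds for aggregation of affine estimators.
\newblock \emph{Annals of Statistics}, 46(1):30--59, 2018.

\bibitem[Boucheron et~al.(2013)]{BoucheronLuMa13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock \emph{Concentration Inequalities: A Nonasymptotic Theory of
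  Independence}.
\newblock Oxford University Press, 2013.

\bibitem[Calinescu et~al.(2005)]{CalinescuKaRa05}
G.~Calinescu, H.~Karloff, and Y.~Rabani.
\newblock Approximation algorithms for the 0-extension problem.
\newblock \emph{SIAM Journal on Computing}, 34(2):358--372, 2005.

\bibitem[Cauchois et~al.(2021)]{CauchoisAlDu21}
M.~Cauchois, A.~Ali, and J.~Duchi.
\newblock A comment and erratum on ``Excess optimism: How biased is the
  apparent error of an estimator tuned by {SURE}?''
\newblock \emph{arXiv:2112.14353}, 2021.

\bibitem[Epasto et~al.(2020)]{EpastoMaMiZa20}
A.~Epasto, M.~Mahdian, V.~Mirrokni, and M.~Zampetakis.
\newblock Optimal approximation-smoothness tradeoffs for soft-max functions.
\newblock \emph{arXiv:2010.11450}, 2020.

\bibitem[Goldberg et~al.(2026)]{GoldbergFaSh26}
A.~Goldberg, G.~Fanti, and N.~B. Shah.
\newblock Smooth partial lotteries for stable randomized selection.
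\newblock \emph{arXiv:2605.20069}, 2026.

\bibitem[Lee and Naor(2005)]{LeeNa05}
J.~R. Lee and A.~Naor.
\newblock Extending {L}ipschitz functions via random metric partitions.
\newblock \emph{Inventiones Mathematicae}, 160(1):59--95, 2005.

\bibitem[Oliveira et~al.(2021)]{OliveiraLeTi21}
N.~L. Oliveira, J.~Lei, and R.~J. Tibshirani.
\newblock Unbiased risk estimation in the normal means problem via coupled
  bootstrap techniques.
\newblock \emph{arXiv:2111.09447}, 2021.

\bibitem[Russo and Zou(2020)]{RussoZo20}
D.~Russo and J.~Zou.
\newblock How much does your data exploration overfit? {C}ontrolling bias via
  information usage.
\newblock \emph{IEEE Transactions on Information Theory}, 66(1):302--323, 2020.

\bibitem[Stein(1981)]{Stein81}
C.~M. Stein.
\newblock Estimation of the mean of a multivariate normal distribution.
\newblock \emph{Annals of Statistics}, 9(6):1135--1151, 1981.

\bibitem[Tian(2020)]{Tian20}
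X.~Tian.
\newblock Prediction error after model search.
\newblock \emph{Annals of Statistics}, 48(2):763--784, 2020.

\bibitem[Tibshirani and Rosset(2019)]{TibshiraniRo19}
R.~J. Tibshirani and S.~Rosset.
\newblock Excess optimism: How biased is the apparent error of an estimator
  tuned by {SURE}?
\newblock \emph{Journal of the American Statistical Association},
  114(526):697--712, 2019.

\bibitem[Tukey(1977)]{Tukey77}
J.~W. Tukey.
\newblock \emph{Exploratory Data Analysis}.
\newblock Addison-Wesley, 1977.

\end{thebibliography}

\end{document}
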